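# Uniform Prototype Selection without a Budget: One Ordering with a Tight Logarithmic Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Summarizing a target distribution by $k$ equally weighted prototypes is a basic task in data selection, and the budget $k$ is often unknown when the data are ranked. With free weights, one ordering is known to be near-optimal at every budget. With uniform weights, adding a prototype can increase the transport cost, and comparable orderings were known only for special targets. We determine the price of not knowing $k$ for arbitrary targets in arbitrary metric spaces. Given unrelated prototype sets, one for each budget, a randomized polynomial-time algorithm merges them into one ordering. For every $k$, its first $k$ points have expected squared Wasserstein cost within $O(\log k)$ of the $k$-th input set. The constant is universal and there is no additive error. The logarithm is necessary even on the real line. A variant with repeated points also makes every prefix an unbiased sample. The main tool is a dimension-free martingale inequality for transport costs.

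## 1 Introduction

Prototype selection replaces a dataset by a few representative examples. These examples are often used with equal weights, as when gradients are averaged over a mini-batch. Their number is often decided later: a reader stops inspecting a summary, or a labeling budget is extended. One then needs a ranking whose every prefix is a good summary.

Chanda et al. (2026) formulate uniform prototype selection through optimal transport (OT). They observe that the natural objective is super-additive, so the classical analysis of greedy selection does not apply. Their method, UniPROT, maximizes a submodular surrogate that agrees with the objective at one prescribed cardinality. This gives a $(1-1/e)$ guarantee on a shifted similarity at that cardinality, but no control of the smaller sets built along the way.

For freely weighted prototypes, the online median theorem of Mettu and Plaxton (2003) gives one ordering within a constant factor of optimal at every budget. Such results use the fact that an extra prototype never hurts, which fails for uniform weights. Two distant clusters of equal mass are represented well by two or four prototypes, and badly by three. To our knowledge, sharp guarantees for all uniformly weighted prefixes were available only for special targets, such as Lebesgue and volume measures (Brown and Steinerberger, 2020; Graham, 2020).

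This work treats every target in every metric space. The contributions are the following.

- We merge any collection of prototype sets into one random ordering, losing a factor $O(\log k)$ at budget $k$.
- We show that this order of growth is optimal. The best randomized competitive ratio is $\Theta(\log k)$ for the squared 2-Wasserstein distance.
- We obtain the same guarantee for a sequence whose every term is distributed exactly as the target. This version extends to all measures with finite second moment.
- We prove a martingale inequality showing that mean-zero rounding errors add in squared transport distance as orthogonal vectors do, up to a universal constant.

## 2 Preliminaries

Let the source set $S$, with $m$ points, and the target set $T$, with $n$ points, lie in a finite metric space with distance $d$. Let $\nu$ be any probability distribution on $T$. We identify a multiset with its counting measure. For a map $\varphi$ and a signed measure $\omega$, we write $\varphi\omega$ for the push-forward, and $\omega^\pm$ for the positive and negative parts. The notation $A\lesssim B$ means $A\le CB$ for a universal constant $C$.

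**Optimal transport.** For nonnegative measures of equal mass, let
$$W^2(\alpha,\beta)=\min_{\gamma\in\Gamma(\alpha,\beta)}\sum_{x,y}\gamma(x,y)\,d(x,y)^2,$$
where $\Gamma(\alpha,\beta)$ is the set of couplings. This covers squared Euclidean cost and cosine dissimilarity of unit vectors. It also covers every metric cost, since the square root of a metric is a metric.

We use the following standard facts (Peyré and Cuturi, 2019). The function $W$ satisfies the triangle inequality, and
$$W^2(t\alpha,t\beta)=tW^2(\alpha,\beta),\qquad W^2(\alpha+\alpha',\beta+\beta')\le W^2(\alpha,\beta)+W^2(\alpha',\beta').\tag{1}$$
In particular, adding a common measure does not increase $W$. With $f_t(x)=\min_y\{f(y)+d(x,y)^2/t\}$, duality gives
$$W^2(\alpha,\beta)=\max_f\ \langle f_1,\alpha\rangle-\langle f,\beta\rangle.\tag{2}$$
Finally, a nonnegative matrix with row sums $1$ and column sums at most $1$ is a convex combination of matchings that cover all rows. We call this *integrality*.

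**Chain norm.** On a finite metric space $V$, let $\rho(u,v)$ be the least value of $\sum_i d(v_{i-1},v_i)^2$ over paths from $u$ to $v$ in $V$. This is a metric. For zero-sum $D\in\mathbb R^V$, let $\|D\|$ be the least $\rho$-cost of transporting $D^+$ to $D^-$. This is a norm, and $\|\alpha-\beta\|$ is the least $\rho$-cost of a coupling of $\alpha$ and $\beta$. Hence
$$\|\alpha-\beta\|\le W^2(\alpha,\beta).\tag{3}$$

**Electrical networks.** In a graph with edge resistances $w_e$, a flow $F$ has energy $\mathcal E(F)=\sum_e w_eF_e^2$. The electrical flow minimizes energy for a given divergence and depends linearly on that divergence. The effective resistance between $u$ and $v$ is the minimum energy for divergence $\delta_u-\delta_v$, and is infinite if they are disconnected. It satisfies the triangle inequality and does not increase when edges are added. In a connected graph with unit resistances, adding an edge between vertices at effective resistance $R$ multiplies the number of spanning trees by $1+R$. See Lyons and Peres (2016).

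## 3 Proposed Approach

**Problem setup.** For a nonempty multiset $P$, define
$$\operatorname{cost}(P)=W^2(P/|P|,\nu),\qquad \mathrm{OPT}_k=\min_{P\subseteq S,\ |P|=k}\operatorname{cost}(P).$$
We seek an ordering of $S$ whose prefixes $P_1\subset\dots\subset P_m$ all have small cost.

The greedy order of UniPROT does not suffice. Take $S=\{0,\varepsilon,1,1+\varepsilon\}$ and $\nu$ uniform on $\{0,\varepsilon,1+2\varepsilon,1+3\varepsilon\}$, for small $\varepsilon>0$. With budget four, greedy first selects $0$ and $\varepsilon$, since they have zero partial transport cost. This prefix costs at least $1/2$, while $\mathrm{OPT}_2\le9\varepsilon^2$.

### 3.1 One Ordering for All Budgets

**Theorem 1.** *There are a universal constant $C$ and a randomized polynomial-time algorithm with the following property. Given any sets $Q_1,\dots,Q_m\subseteq S$ with $|Q_k|=k$, it returns an ordering of $S$ such that*
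$$\mathbb E\operatorname{cost}(P_k)\le C\log(2k)\operatorname{cost}(Q_k)\qquad\text{for every }k\le m.$$
*In particular, every instance has a random ordering with $\mathbb E\operatorname{cost}(P_k)\le C\log(2k)\,\mathrm{OPT}_k$ for all $k$.*

The sets $Q_k$ may come from any fixed-budget solver, including UniPROT. Their costs may oscillate arbitrarily with $k$. If $\operatorname{cost}(Q_k)=0$, then the prefix $P_k$ is exact almost surely.

**Theorem 2.** *There is $c>0$ such that the following holds for all large $m$. Let $S=T$ consist of $m$ equally spaced points on a line, with $\nu$ uniform. Every random ordering has a budget $k$ with*
$$\mathbb E\operatorname{cost}(P_k)\ge c\log m\cdot\mathrm{OPT}_k>0.$$

Theorem 2 is a short consequence of the discrepancy bound of Roth (1954). The two theorems together say that no metric space or target is worse than the uniform line, up to a constant. We derive Theorem 1 from a sampling result.

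**Theorem 3.** *Given multisets $Q_1,\dots,Q_m$ with $|Q_k|=k$, one can sample in polynomial time a sequence $X_1,\dots,X_m$ in $T$ such that each $X_i$ has law $\nu$, and $Z_k=\sum_{i\le k}\delta_{X_i}$ satisfies*
$$\mathbb E\operatorname{cost}(Z_k)\lesssim\log(2k)\operatorname{cost}(Q_k)\qquad\text{for every }k\le m.$$

For example, let the points be gradients with the Euclidean distance. Every prefix average is then an unbiased estimate of the full gradient. By Jensen's inequality, its mean squared error is at most $\mathbb E\operatorname{cost}(Z_k)$.

**Corollary 4.** *Let $\nu$ be a Borel probability measure with finite second moment on a complete separable metric space. There is an infinite random sequence, each term having law $\nu$, such that for all $k\ge1$,*
$$\mathbb E\,W^2\Big(\frac1k\sum_{i\le k}\delta_{X_i},\nu\Big)\lesssim\log(2k)\inf_{q_1,\dots,q_k}W^2\Big(\frac1k\sum_{i\le k}\delta_{q_i},\nu\Big).$$

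### 3.2 A Martingale Inequality for Transport

We build the sequence by recursive random splitting. A prefix is affected by about $\log k$ splits of comparable cost. Adding their errors by the triangle inequality would lose $\log^2k$ in cost, so we need cancellation.

Call a zero-sum vector a *step* if its positive entries sum to at most $1$. All martingales below live on finite probability spaces.

**Lemma 1.** *Let $V$ be a finite metric space, and let $\sigma$ put mass $1/4$ on each point. Let $\Delta_1,\dots,\Delta_N\in\mathbb R^V$ be martingale differences, each of which is a step. Then $D=\sum_t\Delta_t$ satisfies*
$$\mathbb E\,W^2(\sigma+D^+,\sigma+D^-)\lesssim\sum_t\mathbb E\|\Delta_t\|.$$

The proof routes the increments as electrical flows in a network that grows with the martingale. The flows are orthogonal, and the network stays sparse enough for $\sigma$ to carry them.

### 3.3 Unbiased Nested Sampling

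The next lemma performs one split. The multiset $Y$ serves as a template for the selected part.

**Lemma 2.** *Let $\Omega$ be a finite set, $y:\Omega\to V$ a map, and $0<\theta\le1/2$. Let $Y$ be a multiset on $V$ of size $\theta|\Omega|$. One can sample in polynomial time a martingale from $\omega_0=\theta\mathbf 1$ to some $\omega_N\in\{0,1\}^\Omega$, whose increments are steps, such that for every $\varphi:\Omega\to V$,*
$$\sum_t\mathbb E\|\varphi(\omega_t-\omega_{t-1})\|\le6\|y\omega_0-Y\|+6\theta\sum_{u\in\Omega}\rho(\varphi(u),y(u)).$$

We first fix the prefixes at selected budgets, called *anchors*. For $m<k\le2m$, let $Q_k$ be an arbitrary multiset of size $k$.

**Lemma 3.** *One can construct anchors $1=k_0<\dots<k_r$ with $m\le k_r\le2m$ and $k_{i+1}\le2k_i$, multisets $A_i$ of size $k_i$, and nested random multisets $Z_{k_i}$ of size $k_i$, such that:*

1. *$\operatorname{cost}(A_i)$ is nonincreasing in $i$;*
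2. *$\operatorname{cost}(A_i)\le4\operatorname{cost}(Q_k)$ for $k=k_i$ and for $k_i<k<k_{i+1}$;*
3. *$\mathbb EZ_{k_i}=k_i\nu$ and $\mathbb E\operatorname{cost}(Z_{k_i})\le16\operatorname{cost}(A_i)$.*

The main work is to fill the gaps between anchors.

**Lemma 4.** *Let $K<K'$ be consecutive anchors. The points of $Z_{K'}-Z_K$ can be placed randomly in positions $K+1,\dots,K'$ so that each position has law $\nu$ and*
$$\mathbb E\operatorname{cost}(Z_k)\lesssim\log(2K)\operatorname{cost}(Q_k)\qquad(K<k<K').$$

Appendix B contains all proofs.

## 4 Algorithm Details

> **Algorithm 1.** Input: $S$, $\nu$, $d$ and $Q_1,\dots,Q_m$. Output: an ordering of $S$.
>
> 1. Choose the anchors and sample their prefixes, from largest to smallest (Lemma 3).
> 2. Between consecutive anchors $K<K'$, group the target into clusters of mass at least $1/(4K)$.
> 3. Split $[K,K']$ recursively. Cut each interval at the median of its cheapest interior budgets, with costs rounded to powers of two.
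> 4. At each cut, divide the points between the two subintervals (Lemma 2).
> 5. Match the resulting sequence into $S$ by successive shortest augmenting paths. Output the source points in the order in which they become matched.

**Computation cost.** The algorithm solves $O(m)$ transportation, matching and shortest-path problems on $O(m+n)$ nodes, and decomposes $O(m)$ fractional matchings. For rational weights and costs, all sampling probabilities are rational. The electrical networks occur only in the analysis.

## 5 Conclusion

A single random ordering represents any target at every budget with an $O(\log k)$ loss in expected quadratic transport cost, and this is optimal. Requiring unbiased samples does not change the order of the loss.

The guarantee holds in expectation at each budget. We do not prove that one deterministic ordering attains it at all budgets at once. For metric ground costs the upper bound applies, but we do not show that it is tight within that subclass.

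# Supplementary Material

## A Organization of Appendix

Section B proves the four lemmas and then the main results. Section C discusses earlier work and credits the techniques we borrow.

## B Theoretical Results

### B.1 Proof of Lemma 1

*1. A convex majorant.* Call a pair of functions $(g,h)$ on $V$ admissible if $h\ge0$ and
$$|g(x)-g(y)|\le4d(x,y)\min\{h(x),h(y)\}+3d(x,y)^2\quad\text{for all }x,y.\tag{4}$$
Define the convex function
$$\Psi(D)=\sup_{(g,h)\text{ admissible}}\ \langle g,D\rangle-\tfrac14\sum_vh(v)^2.$$
We claim that
$$W^2(\sigma+D^+,\sigma+D^-)\le\Psi(D).\tag{5}$$

Let $f$ attain (2) for $\alpha=\sigma+D^+$ and $\beta=\sigma+D^-$. We have $f_1\le f_t\le f$ for $0<t\le1$. Put
$$h=\sqrt{f-f_1},\qquad g=3\int_{1/3}^{2/3}f_t\,dt.$$
Fix $x\ne y$ and write $d=d(x,y)$. The triangle inequality and $(a+b)^2/(s+t)\le a^2/s+b^2/t$ give, for $0<s\le1/3<t<2/3$,
$$f_{t+s}(y)-d^2/s\le f_t(x)\le f_{t-s}(y)+d^2/s.$$
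Shifting the interval of integration by $\pm s$ changes $g(y)$ by at most $3s\,h(y)^2$. Therefore
$$|g(x)-g(y)|\le3s\,h(y)^2+d^2/s.$$
The choice $s=d/(3d+3h(y))$ bounds this by $4d\,h(y)+3d^2$. Exchanging $x$ and $y$ proves (4). Finally,
$$\langle f_1,\alpha\rangle-\langle f,\beta\rangle=\langle g,D\rangle-\langle g-f_1,\alpha\rangle-\langle f-g,\beta\rangle.$$
Since $f_1\le g\le f$ and $\alpha,\beta\ge\sigma$, this proves (5).

*2. A multiscale graph.* Choose nested sets $N_i\supseteq N_{i+1}$, for $i\in\mathbb Z$, where $N_i$ is a maximal subset of $V$ with pairwise distances greater than $2^i$. Start from a single point at large $i$ and extend downward. Every point is within $2^i$ of $N_i$, and $N_i=V$ for small $i$.

Join two points of $N_i$ by a *level-$i$ edge* of resistance $4^i$ if their distance is at most $3\cdot2^i$. Edges of different levels are regarded as distinct.

Suppose $2^{j-1}<d(x,y)\le2^j$. Let $x_i,y_i$ be nearest points of $N_i$ to $x,y$. Unless they coincide, $x_i$ and $x_{i+1}$ are joined at level $i$, and $x_j$ and $y_j$ are joined at level $j$. Climbing from $x$ to $x_j$, crossing to $y_j$ and descending to $y$ uses total resistance at most
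$$4^j+2\sum_{i<j}4^i\le7d(x,y)^2.$$
By concatenation, we can fix for each pair $(u,v)$ a path of total resistance at most $7\rho(u,v)$.

We grow a subgraph $H$, initially without edges. To *serve* $(u,v)$, inspect the edges of its path in order. Add a level-$i$ edge if its ends have effective resistance greater than $4^i$ in the current level-$i$ subgraph of $H$. Afterwards, $u$ and $v$ have effective resistance at most $7\rho(u,v)$ in $H$. The total $w(H)=\sum_{e\in H}w_e$ has grown by at most $7\rho(u,v)$.

*3. Sparsity.* We claim that, whatever pairs are served, every $A\subseteq V$ spans at most $30|A|$ edges of $H$.

First fix a level, and suppose that a set of $a\ge1$ vertices spans $b$ edges of $H$ at that level. Rescale their resistances to $1$ and insert them in their original order. Restricting to this vertex set can only increase effective resistance. So each inserted edge joins vertices at resistance greater than $1$.

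Track the number of maximal spanning forests. Fewer than $a$ insertions join two components, and these leave the number unchanged. Every other insertion at least doubles it. The final number is thus at least $2^{b-a}$. A forest is determined by rooting its trees and recording each vertex's parent edge, if any. Hence
$$2^{b-a}\le\prod_v(1+\deg v)\le(1+2b/a)^a,$$
which forces $b\le5a$.

Now let $A^{(i)}$ be the set of endpoints of level-$i$ edges of $H$ inside $A$. Points of $N_{i+3}$ are more than $8\cdot2^i$ apart. Thus each such edge has an endpoint in $N_i\setminus N_{i+3}$, and each vertex has at most one level-$i$ neighbor in $N_{i+3}$. It follows that
$$|A^{(i)}|\le2\,|A\cap(N_i\setminus N_{i+3})|.$$
A vertex lies in $N_i\setminus N_{i+3}$ for at most three values of $i$. So $A$ spans at most $5\sum_i|A^{(i)}|\le30|A|$ edges.

*4. Flows bound $\Psi$.* Let $(g,h)$ be admissible, and let $h_e$ be the smaller value of $h$ at the ends of $e$. Applying sparsity to the sets $\{h^2>t\}$ and integrating over $t>0$ gives
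$$\sum_{e\in H}h_e^2\le30\sum_vh(v)^2.$$
An edge $e$ has length at most $3\sqrt{w_e}$. So for any flow $F$ on $H$ with divergence $D$, (4) and Cauchy–Schwarz give
$$\langle g,D\rangle\le\sum_{e\in H}|F_e|\,(12\sqrt{w_e}\,h_e+27w_e)\le12\Big(30\,\mathcal E(F)\sum_vh(v)^2\Big)^{1/2}+27\sqrt{\mathcal E(F)\,w(H)}.$$
Subtracting $\frac14\sum_vh(v)^2$ and maximizing yields
$$\Psi(D)\lesssim\mathcal E(F)+w(H).\tag{6}$$

*5. Orthogonality.* A *dipole* is a vector $\delta_u-\delta_v$, with $u=v$ allowed. Each step $\Delta_t$ is the mean of a distribution $p_t$ on dipoles whose mean norm is $\|\Delta_t\|$. To obtain $p_t$, use an optimal plan from $\Delta_t^+$ to $\Delta_t^-$, and give the remaining probability to the zero dipole.

Let $(\mathcal F_t)$ be the filtration and put $\bar p_t=\mathbb E[p_t\mid\mathcal F_{t-1}]$. The distribution $\bar p_t$ has mean zero. Given $\mathcal F_N$, draw $\xi_t\sim p_t$ and $\xi'_t\sim\bar p_t$, all independently. Then $\tilde D=\sum_t(\xi_t-\xi'_t)$ has conditional mean $D$. By convexity,
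$$\mathbb E\Psi(D)\le\mathbb E\Psi(\tilde D).$$

Let $\mathcal G_t$ be generated by $\mathcal F_t$ and the dipoles up to time $t$. Given $\mathcal G_{t-1}$, the dipoles $\xi_t,\xi'_t$ are independent with the same law $\bar p_t$. At time $t$, serve their two pairs in lexicographic order and call the resulting graph $H_t$. Let $F_t$ be the electrical flow in $H_t$ with divergence $\xi_t-\xi'_t$.

Exchanging $\xi_t$ and $\xi'_t$ preserves $H_t$ and negates $F_t$. Thus $\mathbb E[F_t\mid\mathcal G_{t-1}]=0$, where flows are viewed as vectors on the full multiscale graph. Energy is a fixed squared Euclidean norm on these vectors, so
$$\mathbb E\,\mathcal E\Big(\sum_tF_t\Big)=\sum_t\mathbb E\,\mathcal E(F_t)\le14\sum_t\mathbb E(\|\xi_t\|+\|\xi'_t\|)=28\sum_t\mathbb E\|\Delta_t\|.$$
Also $\mathbb E\,w(H_N)\le14\sum_t\mathbb E\|\Delta_t\|$. The flow $\sum_tF_t$ lives on $H_N$ and has divergence $\tilde D$. Applying (6) to $\tilde D$ and (5) to $D$ completes the proof. ∎

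### B.2 Proof of Lemma 2

*1. The procedure.* Treat the points of $Y$, with multiplicity, as separate *centers*. Take a basic optimal plan $\gamma(s,u)$ between centers of mass $1$ and elements of $\Omega$ of mass $\theta$, for the cost $\rho(s,y(u))$. Its cost is $\|y\omega_0-Y\|$ and its support is a forest. Root each tree at a node of $\Omega$.

Regard each node $u\in\Omega$ as a *slot*, initially occupied by the element $u$. Process the centers from the leaves upward. We maintain that the occupant of an open slot $u$ has weight $\sum_{s\text{ unprocessed}}\gamma(s,u)$.

When $s$ is processed, the occupant of each child slot $u'$ has weight $\gamma(s,u')$. The occupant of the parent slot $u$ has weight $q+q'\le1/2$, where $q=\gamma(s,u)$. Choose one child $u'$ with probability $\gamma(s,u')/(1-q)$, and give the other child occupants weight $0$. Then proceed as follows.

- With probability $q/(1-q')$, give the parent occupant weight $1$, and move the occupant of $u'$ into slot $u$ with weight $q'$.
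- Otherwise, give the occupant of $u'$ weight $1$, and leave the parent occupant in place with weight $q'$.

Close the child slots. All these probabilities are deterministic, so the choices at different centers can be made independently.

The new expected weight of the parent occupant is $q'+q$. That of the occupant of a child $u'$ is $\frac{\gamma(s,u')}{1-q}(1-q)=\gamma(s,u')$. So the weights form a martingale. Total weight is preserved, and the total increase is at most $1$ in both cases, so each increment is a step. At the end, root occupants have weight $0$ and all weights are $0$ or $1$.

*2. The cost.* Fix $\varphi$. Put $c(s,u)=\rho(s,\varphi(u))$ and $B=\sum_{s,u}\gamma(s,u)c(s,u)$. By the triangle inequality, it suffices to bound the left side of the lemma by $6B$.

Let $\ell(u)$ be the expected maximum of $\rho(\varphi(u),\varphi(o))$ over all occupants $o$ of slot $u$. Since $(1-q)(1-q')\ge1/2$, a move from $u'$ to $u$ through $s$ has probability at most $2\gamma(s,u)\gamma(s,u')$. By independence,
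$$\ell(u)\le\sum_{s\text{ child of }u}\ \sum_{u'\text{ child of }s}2\gamma(s,u)\gamma(s,u')\big[c(s,u)+c(s,u')+\ell(u')\big].$$
Multiply by $\theta\le1/2$ and sum over $u$. The terms involving $c$ contribute at most $B$. Each $\ell(u')$ appears at most once, with coefficient at most $2\theta^3\le\theta/2$. Hence $\theta\sum_u\ell(u)\le2B$.

When $s$ is processed, the weight change of the occupant of an adjacent slot $u$ has conditional mean zero and is at least $-\gamma(s,u)$. Its conditional expected absolute value is therefore at most $2\gamma(s,u)$. Routing the increment through $s$ bounds the total expected norm by
$$2\sum_{s,u}\gamma(s,u)\big[c(s,u)+\ell(u)\big]\le6B.\qquad∎$$

### B.3 Proof of Lemma 3

Start with $k_0=1$ and $A_0=Q_1$. While $k_i<m$, look for the least $j\in(k_i,2k_i]$ with $\operatorname{cost}(Q_j)<\operatorname{cost}(A_i)/4$. If it exists, set $k_{i+1}=j$ and $A_{i+1}=Q_j$. Otherwise set $k_{i+1}=2k_i$ and $A_{i+1}=2A_i$. Properties 1 and 2 follow from this rule.

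Use bars for normalization to mass one, and let $\lambda_i=W(\bar A_i,\nu)$. In both cases,
$$W(\bar A_i,\bar A_{i+1})\le3(\lambda_i-\lambda_{i+1}).\tag{7}$$
In the first case, the left side is at most $\lambda_i+\lambda_{i+1}$, and $\lambda_{i+1}\le\lambda_i/2$. In the second, both sides vanish.

Couple $A_r$ optimally with $k_r\nu$. For each point of $A_r$, draw one target point from its row of the coupling. The draws form $Z_{k_r}$. Then $\mathbb EZ_{k_r}=k_r\nu$ and $\mathbb EW^2(\bar Z_{k_r},\bar A_r)\le\lambda_r^2$.

Given $Z_{k_{i+1}}$, couple $A_i$ optimally with $k_i\bar Z_{k_{i+1}}$. With points listed by multiplicity, the row sums are $1$ and the column sums are $k_i/k_{i+1}$. By integrality, we can draw a matching whose mean is this coupling. Let $Z_{k_i}$ consist of the matched columns. Inductively, $\mathbb EZ_{k_i}=k_i\nu$. Moreover,
$$\mathbb E\big[W^2(\bar Z_{k_i},\bar A_i)\mid Z_{k_{i+1}}\big]\le W^2(\bar Z_{k_{i+1}},\bar A_i).$$
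Put $\varepsilon_i=(\mathbb EW^2(\bar Z_{k_i},\bar A_i))^{1/2}$. Minkowski's inequality and (7) give $\varepsilon_i\le\varepsilon_{i+1}+3(\lambda_i-\lambda_{i+1})$, so $\varepsilon_i\le3\lambda_i$. One more triangle inequality gives property 3. ∎

### B.4 Proof of Lemma 4

Write $K=k_i$ and $K'=k_{i+1}$. If $K'=K+1$, the single new point has law $\nu$ by Lemma 3, and there is nothing more to prove. Otherwise define
$$\eta_k=k\operatorname{cost}(Q_k)\quad(K<k<K'),\qquad\eta=\min_{K<k<K'}\eta_k,\qquad\eta_K=\eta_{K'}=\eta.$$
Lemma 3 gives
$$W^2(A_i,K\nu)+W^2(A_{i+1},K'\nu)+\mathbb EW^2(Z_K,K\nu)+\mathbb EW^2(Z_{K'},K'\nu)\lesssim\eta.\tag{8}$$

*1. Coarsening the target.* For $x\in T$, let $r(x)$ be the least radius of a closed ball about $x$ with $\nu$-mass at least $1/(4K)$. Scan $T$ in nondecreasing order of $r$. Put $x$ into $V$ if its distance to every point already in $V$ exceeds $2r(x)$. Let $\pi$ send each point of the space to a nearest point of $V$, and put $\nu'=\pi\nu$.

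Then $d(x,\pi x)\le2r(x)$ on $T$. Distinct $v,v'\in V$ are more than $2\max\{r(v),r(v')\}$ apart, so $\pi$ maps the ball of radius $r(v)$ about $v$ to $v$. Thus
$$K\nu'(v)\ge1/4\qquad(v\in V).\tag{9}$$

Choose an interior $k$ with $\eta_k=\eta$ and couple $Q_k$ optimally with $k\nu$. Let $\gamma_s$ be the row of a point $s$, and let $c_s$ be its cost. By Markov's inequality, the ball of radius $\sqrt{2c_s}$ about $s$ has $\gamma_s$-mass at least $1/2$. Its $\nu$-mass is then at least $1/(2k)\ge1/(4K)$.

So $r(x)\le d(x,s)+\sqrt{2c_s}$, and $\int r^2d\gamma_s\le6c_s$. Summing over $s$ gives $K\int d(x,\pi x)^2d\nu\le24\eta$. Consequently, for any $j\le2K$ and any random multiset $Z$ with mean $j\nu$,
$$W^2(j\nu,j\nu')+\mathbb EW^2(Z,\pi Z)\lesssim\eta.\tag{10}$$
From now on, $\rho$ and $\|\cdot\|$ refer to this set $V$.

*2. Templates.* Put $z_K=\pi A_i$, $z_{K'}=\pi A_{i+1}$, and $z_k=\pi Q_k$ for interior $k$. Since $\pi$ is a nearest-point map, $W(Q,\pi Q)\le W(Q,|Q|\nu')$ for any multiset $Q$. By (3), (8) and (10),
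$$\|z_k-k\nu'\|\lesssim\eta_k\qquad(K\le k\le K').$$

For an integer interval $I=[a,b]$ of length $|I|=b-a$, let $z=z_b-z_a$ and $\varepsilon=\|z-|I|\nu'\|$. There is a coupling of $z^-+|I|\nu'$ with $z^+$ of $\rho$-cost $\varepsilon$. Its part issuing from $z^-$ is a fractional matching into $z^+$. By integrality, some matching of $z^-$ into $z^+$ costs at most $\varepsilon$.

Let $Y_I$ consist of the unmatched points of $z^+$. It has size $|I|$, and $\|Y_I-z\|\le\varepsilon$. Therefore
$$\|Y_I-|I|\nu'\|\le2\varepsilon\lesssim\eta_a+\eta_b.\tag{11}$$

*3. The tree of budgets.* Give an interior budget $k$ the class $\lfloor\log_2\eta_k\rfloor$, with class $-\infty$ if $\eta_k=0$. Starting from $[K,K']$, split each interval of length at least two at a median of its interior budgets of smallest class.

Classes of split points are nondecreasing along a branch. Thus, if $I=[a,b]$ is split at $c$, then $\eta_a,\eta_b\le2\eta_c$. For either child $J$ of $I$, put $\theta_J=|J|/|I|$. By (11),
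$$\|\theta_JY_I-Y_J\|\lesssim\eta_c.\tag{12}$$

Fix an interior budget $k$. Let $I_0\supset\dots\supset I_L$ be the branch whose split points $c_0,\dots,c_L$ end at $c_L=k$. Each class occurs at most $1+\log_2K$ times, because a split at least halves the number of interior budgets of its class. Summing a geometric series over the classes gives
$$\sum_{j=0}^L\eta_{c_j}\le4(1+\log_2K)\,\eta_k.\tag{13}$$

*4. Distributing the points.* Treat the points of $Z_{K'}-Z_K$ as distinct items, and let $p(u)\in V$ be the image of item $u$ under $\pi$. Each interval $I$ receives a set $\Omega_I$ of $|I|$ items, and the root receives all of them. Define
$$R_I=\|p\mathbf 1_{\Omega_I}-Y_I\|.$$
By integrality, there is a bijection $y_I$ from $\Omega_I$ to the multiset $Y_I$ with $\sum_u\rho(p(u),y_I(u))=R_I$.

To split $I$ at $c$, apply Lemma 2 with the map $y_I$ and the template of a shorter child. Items of weight $1$ go to that child, and the rest go to the other. Given the past, each item goes to a child $J$ with probability $\theta_J$.

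Put the item that reaches $[j-1,j]$ in position $j$. Given the anchor prefixes, each item has a uniformly distributed position. Since $\mathbb E(Z_{K'}-Z_K)=(K'-K)\nu$, each position has law $\nu$.

For either child $J$,
$$R_J\le\sum_{u\in\Omega_J}\rho(p(u),y_I(u))+\|y_I(\mathbf 1_{\Omega_J}-\theta_J\mathbf 1_{\Omega_I})\|+\|\theta_JY_I-Y_J\|.$$
The first term has conditional mean exactly $\theta_JR_I$. The other two are controlled by (12) and by Lemma 2 with $\varphi=y_I$. Hence, for a universal $C_0$,
$$\mathbb ER_J\le\theta_J\,\mathbb ER_I+C_0\eta_c.\tag{14}$$

Let $B_I$ be the total expected norm of the increments of this split, pushed forward by $p$. The shorter child has relative length at most $1-\theta_J$ for either choice of $J$. So Lemma 2 with $\varphi=p$, followed by (14), gives
$$B_I\lesssim\eta_c+(1-\theta_J)\,\mathbb ER_I\le(1+C_0)\eta_c+\mathbb ER_I-\mathbb ER_J.$$
Sum this along the branch, taking either child at the last interval. The terms in $R$ telescope, and $\mathbb ER_{I_0}\lesssim\eta$ by (3), (8), (10) and (11). By (13),
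$$\sum_{j=0}^LB_{I_j}\lesssim\log(2K)\,\eta_k.\tag{15}$$

*5. The prefix is a martingale.* If $I_j=[a,b]$, define
$$M_j=\frac{b-k}{b-a}\,\pi Z_a+\frac{k-a}{b-a}\,\pi Z_b,$$
and put $M_{L+1}=\pi Z_k$. With $c=c_j$ and $J=[a,c]$, linear interpolation gives
$$M_{j+1}-M_j=\kappa_j\;p(\mathbf 1_{\Omega_J}-\theta_J\mathbf 1_{\Omega_{I_j}}),\qquad\kappa_j=\min\Big\{\frac{k-a}{c-a},\frac{b-k}{b-c}\Big\}\in(0,1].$$

Reveal the anchor prefixes first, and then the choices made in $I_0,\dots,I_L$ in order. The coefficients $\kappa_j$ are deterministic. So $D=\pi Z_k-M_0$ is a sum of martingale differences that are steps, and (15) bounds their total expected norm. Lemma 1 yields
$$\mathbb EW^2(\sigma+D^+,\sigma+D^-)\lesssim\log(2K)\,\eta_k.\tag{16}$$

*6. Removing the background mass.* Put $\mu=\pi Z_k$ and $\tau=k\nu'$. By (9), $\tau\ge\sigma$. Adding the common measure $\tau-\sigma+\min(\mu,M_0)$ to $\sigma+D^+$ and $\sigma+D^-$ gives $\mu+\tau$ and $M_0+\tau$. Hence
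$$W(\mu+\tau,2\tau)\le W(\sigma+D^+,\sigma+D^-)+W(M_0,\tau).$$
By (1), (8) and (10), $\mathbb EW^2(M_0,\tau)\lesssim\eta$. Also, by (1) and the triangle inequality through $\mu+\tau$,
$$\sqrt2\,W(\mu,\tau)=W(2\mu,2\tau)\le W(\mu,\tau)+W(\mu+\tau,2\tau).$$
Thus $W(\mu,\tau)\le3W(\mu+\tau,2\tau)$, and (16) gives $\mathbb EW^2(\mu,\tau)\lesssim\log(2K)\,\eta_k$.

Finally, $\mathbb EZ_k=k\nu$, so (10) gives $\mathbb EW^2(Z_k,k\nu)\lesssim\log(2K)\,\eta_k$. Divide by $k$. ∎

### B.5 Proofs of the Main Results

**Proof of Theorem 3.** Sample the anchor prefixes by Lemma 3, fill each gap by Lemma 4, and keep the first $m$ terms. At an anchor $k$, the expected cost is at most $64\operatorname{cost}(Q_k)$. Lemma 4 covers all other budgets. ∎

**Proof of Theorem 1.** Take the sequence of Theorem 3. Maintain a minimum-cost matching of $X_1,\dots,X_k$ into $S$ for the cost $d^2$. One shortest augmenting path turns an optimal matching for $k-1$ into an optimal matching for $k$, and keeps every matched source point matched. The sets $P_k$ of matched source points are therefore nested.

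Optimality and integrality give $W(P_k,Z_k)\le W(Q_k,Z_k)$. Hence
$$W(P_k,k\nu)\le2W(Z_k,k\nu)+W(Q_k,k\nu).$$
So $\operatorname{cost}(P_k)\le8\operatorname{cost}(Z_k)+2\operatorname{cost}(Q_k)$. Take expectations. ∎

**Proof of Theorem 2.** Scale the points to $(i-\frac12)/m$, for $1\le i\le m$, and let $\mathrm{Leb}$ be Lebesgue measure on $[0,1]$. Then $W(\nu,\mathrm{Leb})\le1/(2m)$. The points with indices $\lceil jm/k\rceil$, for $1\le j\le k$, are distinct and lie within $1/(2m)$ of $j/k$. This gives $\mathrm{OPT}_k\le4/k^2$.

Fix an ordering $x_1,\dots,x_m$, and put $G_k(x)=|\{i\le k:x_i<x\}|-kx$. We use two known results. Graham (2020, Proposition 2) gives
$$\int_0^1G_k(x)^2\,dx=k^2W^2(P_k/k,\mathrm{Leb}),$$
and the right side is at most $2k^2\operatorname{cost}(P_k)+\frac12$. Roth (1954) shows that, for a universal $c_0>0$, any $m$ points of the unit square satisfy
$$\int_0^1\!\!\int_0^1\big(\#\{\text{points in }[0,x)\times[0,t)\}-mxt\big)^2dx\,dt\ge c_0\log m.$$

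Apply this to the points $(x_i,(i-1)/m)$. For $(k-1)/m<t\le k/m$, the expression being squared differs from $G_k(x)$ by at most $1$. Therefore
$$\frac1m\sum_{k=1}^mk^2\operatorname{cost}(P_k)\ge\frac{c_0\log m-3}{4}.$$
Take expectations. For large $m$, some $k$ has $\mathbb E\operatorname{cost}(P_k)\ge c_0\log m/(8k^2)$. This $k$ is less than $m$, since $\operatorname{cost}(P_m)=0$. Thus $0<\mathrm{OPT}_k\le4/k^2$, and the claim follows. ∎

**Proof of Corollary 4.** Let $U_k^2$ denote the infimum in the statement. For each $m$, choose a finitely supported $\nu_m$ with $W(\nu_m,\nu)\le1/m$. For $k\le m$, choose multisets $Q_k$ with $W(Q_k/k,\nu)\le U_k+1/m$. Apply Theorem 3 to $\nu_m$, and extend the sequence by independent draws from $\nu_m$. For $k\le m$,
$$\big(\mathbb EW^2(Z_k/k,\nu)\big)^{1/2}\le\sqrt{C\log(2k)}\,(U_k+2/m)+1/m.$$
Each coordinate has law $\nu_m$, and $\nu_m\to\nu$. So the laws of these sequences are tight in the product topology, and any subsequential weak limit has all marginals equal to $\nu$. The function $W^2(Z_k/k,\nu)$ is nonnegative and continuous in the first $k$ coordinates. Its expectation is therefore lower semicontinuous, and the bound passes to the limit. ∎

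## C Additional Related Works

**Incremental medians.** Chrobak et al. (2008) and Lin et al. (2006) turn fixed-budget solutions into nested ones at constant loss when weights are free. Lemma 3 adapts their backward construction to unbiased samples. With free weights, the gaps between anchors can be filled arbitrarily. With uniform weights, those gaps are where the logarithm arises.

**Sequences and quantization.** Graham (2020) gives the sharp Wasserstein irregularity of sequences on the interval and circle. For higher dimensions, see Brown and Steinerberger (2020) and Gwozdz (2026). Steinerberger (2022) studies direct greedy minimization of $W_2$ on the interval. For general targets, Quattrocchi (2024) studies the asymptotics of the fixed-budget optimum, and Boedihardjo (2025) compares it with independent sampling. Independent sampling cannot replace Theorem 3: on the uniform interval, its cost has order $1/k$ while the optimum has order $1/k^2$.

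**Sources of the techniques.** Lemma 2 is a forest version of pivotal sampling (Deville and Tillé, 1998). The coarsening in Lemma 4 follows the filtering of Charikar et al. (1999). The nested matchings in Theorem 1 come from online matching (Kalyanasundaram and Pruhs, 1993).

Lemma 1 is motivated by the comparison of $W_2$ with a negative Sobolev norm (Peyre, 2018). Its proof uses the Hopf–Lax operators $f_t$, as in Bobkov et al. (2001), a standard hierarchy of nets (Chan et al., 2005), and symmetrization by a tangent sequence (de la Peña and Giné, 1999). Adding edges according to their effective resistance and counting them by a determinant is close to online row sampling (Cohen et al., 2016). Chu et al. (2018) also use resistance monotonicity to bound the density of induced subgraphs.
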